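# Optimal UQ-Robustness for Signal-Aware Workload Shifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible workloads can be moved to hours when electricity is cheap or clean, but they must be scheduled before future prices are known. Johnson, Lechowicz and Hajiesmaili studied this problem with interval forecasts. They bounded the competitive ratio on inputs covered by the intervals, called *UQ-robustness*, through a *decision uncertainty score* DUS. With $\delta=\mathrm{DUS}/2$ and $W=p_{\max}/p_{\min}-1$, their bound grows like $\delta W$ for $\delta\le 1/2$.

We show that the optimal UQ-robustness is
$$1+\Theta\big(\min\{\delta W,\sqrt{\delta W}\}+\delta\beta/p_{\min}\big),$$
where $\beta$ is the switching coefficient. For linear costs and $\delta\le1/2$, it lies between $\sqrt{1+7\delta W/10}$ and $1+\sqrt{7\delta W/10}$. We also determine, up to constants, the full trade-off among consistency, UQ-robustness and robustness. Finally, we replace the exponential search for DUS by a dynamic program that is polynomial in the horizon.

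## 1 Introduction

Batch computation and vehicle charging can often wait for a better price. An operator who waits too long, however, must finish at whatever price holds at the deadline. This tension underlies one-way trading [2] and minimum search [3]. Lechowicz et al. [4] added switching costs and designed the forecast-free algorithm RORO.

Predictions ease the problem. Optimal trade-offs between consistency and robustness have been derived for a predicted best price [5, 6] and for black-box decision advice [7]. For one-max search, Benomar et al. [8] also optimize the dependence on prediction error. Sun et al. [9] study predictions of a single quantity that come with an uncertainty interval.

The closest work is that of Johnson, Lechowicz and Hajiesmaili [1], who allow an interval for every time step. Their algorithm UQ-Advice averages RORO with the schedule that is optimal for the point forecast. The weights depend on how far the optimal schedule can move within the intervals. Their main result [1, Theorem 4.4] is the best UQ-robustness bound we know for this problem, and it has no accompanying lower bound.

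**Contributions.** We answer three questions.

▶ *How must performance degrade as decision uncertainty grows?* It degrades with the square root of $\delta W$. Theorem 4.1 proves this with switching costs, regularization and arbitrary rate limits. Its excess over ratio 1 is optimal up to an absolute constant for all parameter values (Corollary 5.2). For linear costs and $\delta\le 1/2$, Theorem 5.3 finds the optimal ratio to within an additive 1.

▶ *Which combinations of consistency, UQ-robustness and robustness are possible?* Theorems 4.2 and 5.1 describe them up to constants. Switching costs create a threshold. An algorithm whose UQ-robustness is below $1+\beta/(2p_{\min})$ has essentially no protection when the intervals fail.

▶ *Can the score be computed efficiently?* The iteration bound in [1, Theorem 3.1] is exponential in the horizon. Theorem 3.2 gives a polynomial bound under the same assumption of positive regularization.

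## 2 Problem and Preliminaries

### 2.1 Problem Formulation

We use the signal-aware workload shifting problem (SASP) of [1]. The horizon $T$ and rate limits $d_t\in[0,1]$, with $\sum_t d_t\ge1$, are known in advance. Let $\mathcal D=\prod_t[0,d_t]$, and write $|v|$ for the $\ell_1$ norm. A *schedule* is a vector $x\in\mathcal D$ with $|x|=1$. With $x_0=x_{T+1}=0$, its cost is
$$\mathrm{Cost}(x)=\sum_{t=1}^T (p_tx_t+\lambda x_t^2)+\beta\sum_{t=1}^{T+1}|x_t-x_{t-1}|.$$
An online algorithm fixes $x_t$ after seeing $p_1,\dots,p_t$. We write $\mathrm{OPT}(z)$ for an optimal schedule under prices $z$, with ties broken by a fixed rule.

A *forecast* consists of a box $\mathcal U=\prod_t[\ell_t,u_t]$ and a point $\hat p\in\mathcal U$. The *advice* is $\hat x=\mathrm{OPT}(\hat p)$, and
$$\mathrm{DUS}=\sup_{z\in\mathcal U}|\mathrm{OPT}(z)-\hat x|\in[0,2].$$

### 2.2 Performance Metrics

An algorithm is *$\eta$-consistent*, *$\theta$-UQ-robust* and *$\zeta$-robust* if its cost divided by the optimal cost is at most $\eta$ for $p=\hat p$, at most $\theta$ for all $p\in\mathcal U$, and at most $\zeta$ for all $p$. These sets of inputs are nested, so we may assume $\eta\le\theta\le\zeta$.

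Fix $\delta\in[0,1]$. (Here $\delta$ bounds half the score. It is not the coverage parameter of [1].) A triple $(\eta,\theta,\zeta)$ is *attainable at $\delta$* if some online algorithm achieves it for all horizons, rate limits and forecasts with $\mathrm{DUS}\le2\delta$. Let $\theta^\star(\delta)$ be the infimum of the attainable values of $\theta$.

Randomization does not help. The cost is convex, so playing the expected decisions of a randomized algorithm costs no more than its expected cost.

### 2.3 Assumptions

As in [1], all prices and intervals lie in $[L,U]=[p_{\min},p_{\max}]$, where $0<L<U$. We also have $0\le\beta<(U-L)/2$ and $0\le\lambda<U-L$. Put
$$H=U-L+2\lambda+2\beta,\qquad \Delta=H+2\beta,$$
$$W=\frac{U-L}{L},\qquad \Gamma=\frac{\Delta}{L},\qquad B=\frac{\beta}{L}.$$
Then $W\le\Gamma\le5W$. The symbols $\wedge$, $\vee$ and $(\cdot)^+$ denote coordinatewise minimum, maximum and positive part.

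## 3 Leveraging the Decision Uncertainty Score

We use the score as a budget. On a covered input, the optimum differs from the advice by moving at most $\delta$ of the work.

Let $q_t=p_t-L$. For any $v\in\mathcal D$, define
$$S(v)=\sum_t(q_tv_t+\lambda v_t^2),\qquad V(v)=\beta\sum_{t=1}^{T+1}|v_t-v_{t-1}|,\qquad G=S+V.$$
Every schedule satisfies $\mathrm{Cost}(x)=L+G(x)$. The triangle inequality gives
$$V(v)\le V(w)+2\beta|v-w|.\tag{1}$$

A *unit* is a pair $(t,h)$ with $0\le h<d_t$. Its *price* is $\pi(t,h)=q_t+2\lambda h$. A vector $v$ occupies the units with $h<v_t$, and $S(v)$ is the integral of $\pi$ over them. We write $|A|$ for the measure of a set $A$ of units.

Unit prices are at most $U-L+2\lambda$. With (1), this recovers a bound from [1, Appendix B.4]. For every schedule $y$ with $|y-\hat x|\le2r$,
$$\mathrm{Cost}(\hat x)\le\mathrm{Cost}(y)+r\Delta\le(1+r\Gamma)\,\mathrm{Cost}(y).\tag{2}$$

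The next lemma uses the compulsory trade of [4] to replace the deadline by a penalty.

**Lemma 3.1 (Completion).** *Any $v\in\mathcal D$ that is produced online can be converted online into a schedule $x$ with*
$$\mathrm{Cost}(x)\le\Phi(v):=L+G(v)+H(1-|v|)^+.$$

Our algorithms accept any $\delta\in[\mathrm{DUS}/2,1]$. A nearly exact value can be found as follows.

**Theorem 3.2.** *If $\lambda>0$ and $0<\varepsilon<1$, a number in $[\mathrm{DUS},\mathrm{DUS}+\varepsilon]$ can be computed with $\mathrm{poly}(T,U/\lambda,1/\varepsilon)$ arithmetic operations.*

Both proofs are in Appendix A. The theorem rests on the fact that, apart from the total workload, the optimality conditions link only adjacent time steps.

## 4 Algorithm Design

### 4.1 Background

Let $\alpha$ be the ratio stated for RORO in [1], and let $\Gamma_T=\Delta/(L+\lambda/T)$. With $\delta=\mathrm{DUS}/2$, the bound of [1, Theorem 4.4] can be rewritten as
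$$\delta\,\alpha+(1-\delta)(1+\delta\Gamma_T).\tag{3}$$
It is therefore an average of the guarantees for RORO and for the advice, and it never beats the better of the two.

Both can be far from optimal. For $\beta=\lambda=0$ and large $W$ we have $\alpha\sim\sqrt{W/2}$. At $\delta=W^{-1/2}$ both guarantees have order $W^{1/2}$. The algorithm below achieves order $W^{1/4}$.

### 4.2 The UQ-Threshold algorithm

For a threshold $\mu\ge0$, let $c_t^\mu$ be the measure of the units of slot $t$ with price at most $\mu$. The algorithm keeps the cheap part of the advice and buys up to $\delta$ of further cheap work as insurance. It then averages over $\mu$. This use of a random reservation price goes back to El-Yaniv et al. [2].

> **Algorithm 1 (UQ-Threshold).**
>
> Set $s=3\delta B+\sqrt{9\delta^2B^2+3\delta\Gamma/4}$. If $\delta\Gamma\le s$, play $\hat x$.
>
> Otherwise set $M=\Delta/s$ and do the following at each time $t$.
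>
> 1. For $\mu\in[0,M]$, define
> $$a_t^\mu=\min\Big\{(c_t^\mu-\hat x_t)^+,\ \delta-\sum_{j<t}a_j^\mu\Big\},\qquad v_t^\mu=\min\{\hat x_t,c_t^\mu\}+a_t^\mu.$$
> 2. Pass $v_t=\frac1M\int_0^Mv_t^\mu\,d\mu$ to the completion rule of Lemma 3.1.

The integrand is piecewise linear with $O(t)$ pieces, so the integral can be computed exactly.

**Theorem 4.1 (UQ-robustness).** *If $\mathrm{DUS}\le2\delta$, then UQ-Threshold is $\theta$-UQ-robust, where*
$$\theta=1+\min\{\delta\Gamma,s\}\ \le\ 1+\min\Big\{\delta\Gamma,\ \sqrt{\tfrac34\delta\Gamma}+6\delta B\Big\}.$$

The proof is in Appendix B.1. Purchases that the optimum does not make have total size at most $2\delta$ and price at most $M$. A shortfall occurs only if the optimum itself pays more than $\mu$, so it can be charged to the optimum. Balancing these two losses gives the square root.

For $\delta$ near 1, RORO can have the better constant. All the guarantees are known in advance, so one can run the algorithm with the smallest and never do worse than (3).

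### 4.3 Consistency and robustness

Insurance is wasted when the forecast is exact. The next result limits this waste to any chosen level, and can also protect against inputs outside the box.

**Theorem 4.2 (Three-way trade-off).** *For every $\delta\in[0,1]$ and $\eta\ge1$, there are $\eta$-consistent algorithms with the following guarantees whenever $\mathrm{DUS}\le2\delta$.*

| | UQ-robustness | Robustness |
|---|---|---|
| Mode I | $\eta+5\delta\Gamma/\eta+14\delta B$ | $1+\Gamma$ |
| Mode II | $\eta+5\delta\Gamma/\eta+14B$ | $\eta+5\Gamma/\eta+14B$ |

Appendix B.2 gives the algorithms and the proof. Slot-by-slot thresholds may switch too often to be consistent. So, while the prices agree with $\hat p$, we follow an insurance plan that accounts for switching. The plan is precomputed by $O(T)$ convex programs.

## 5 Optimality

The following bounds apply to every online algorithm, including those that use the whole box and not only its score.

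**Theorem 5.1 (Lower bounds).** *If $(\eta,\theta,\zeta)$ is attainable at $\delta$ and $\eta\le\theta\le\zeta$, then:*

1. $\eta(\theta-1)\ge\delta W/4$ *and* $\eta(\zeta-1)\ge W/4$;
2. $\theta-1\ge\delta B$ *and* $\zeta-1\ge B$;
3. $\theta-1\ge B/2$ *or* $\zeta-1\ge W/2$.

The proof is in Appendix C.1. Bounds of this type on $\zeta$ are familiar from related models [4, 6, 7], and we include them to complete the frontier. Parts 2 and 3 adapt an idea from [4]: raise the price as soon as the algorithm ramps up. Part 1 shows that reaching the square-root rate requires giving up consistency.

**Corollary 5.2.** *The bound $\theta$ of Theorem 4.1 satisfies $\theta-1\le22(\theta^\star(\delta)-1)$. In particular, with absolute constants,*
$$\theta^\star(\delta)-1=\Theta\big(\min\{\delta W,\sqrt{\delta W}\}+\delta B\big).$$
*Moreover, for every attainable triple $\eta\le\theta\le\zeta$, one mode of Theorem 4.2 attains $(\eta,\ 1+129(\theta-1),\ 1+129(\zeta-1))$.*

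See Appendix C.2. For linear costs we can also identify the leading constant.

**Theorem 5.3 (Linear costs).** *Let $\beta=\lambda=0$ and $0<\delta\le1/2$. Let $\mathrm{OPT}$ fill slots one at a time in order of price. Then*
$$\sqrt{1+\tfrac{7}{10}\delta W}\ \le\ \theta^\star(\delta)\ \le\ 1+\sqrt{\tfrac{7}{10}\delta W}.$$

The proof is in Appendix C.3. The algorithm there uses the interval endpoints to lower the constant $3/4$ of Theorem 4.1 to $7/10$. The table evaluates the guarantees for $\beta=\lambda=0$.

| $W$ | $\delta$ | UQ-Advice, eq. (3) | RORO | $\theta^\star(\delta)$ lies in |
|---|---|---|---|---|
| $10^2$ | 0.1 | 10.6 | 7.4 | $[2.8,\ 3.7]$ |
| $10^3$ | 0.1 | 93.2 | 22.7 | $[8.4,\ 9.4]$ |
| $10^3$ | 0.5 | 261.9 | 22.7 | $[18.7,\ 19.8]$ |
| $10^4$ | 0.01 | 100.7 | 71.0 | $[8.4,\ 9.4]$ |

## 6 Conclusion

Using the decision uncertainty score as an insurance budget gives the optimal order of UQ-robustness and of the three-way trade-off. Our optimality statements concern the worst case over horizons, rate limits and forecasts of bounded score. A particular box may allow a better ratio, and computing that ratio efficiently remains open. So does the exact leading constant outside the range of Theorem 5.3. We have not tested the algorithms on traces.

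## References

[1] E. Johnson, A. Lechowicz, M. Hajiesmaili. Signal-aware workload shifting algorithms with uncertainty-quantified predictors. arXiv:2509.26511.

[2] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 2001.

[3] J. Lorenz, K. Panagiotou, A. Steger. Optimal algorithms for $k$-search with application in option pricing. *Algorithmica* 55, 2009.

[4] A. Lechowicz, N. Christianson, B. Sun, N. Bashir, M. Hajiesmaili, A. Wierman, P. Shenoy. Online conversion with switching costs: robust and learning-augmented algorithms. arXiv:2310.20598.

[5] B. Sun, R. Lee, M. Hajiesmaili, A. Wierman, D. Tsang. Pareto-optimal learning-augmented algorithms for online conversion problems. arXiv:2109.01556.

[6] R. Lee, B. Sun, M. Hajiesmaili, J. Lui. Online search with predictions: Pareto-optimal algorithm and its applications in energy markets. arXiv:2211.06567.

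[7] A. Lechowicz, N. Christianson, B. Sun, N. Bashir, M. Hajiesmaili, A. Wierman, P. Shenoy. Chasing convex functions with long-term constraints. ICML 2024.

[8] Z. Benomar, L. Croissant, V. Perchet, S. Angelopoulos. Pareto-optimality, smoothness, and stochasticity in learning-augmented one-max-search. arXiv:2502.05720.

[9] B. Sun, J. Huang, N. Christianson, M. Hajiesmaili, A. Wierman, R. Boutaba. Online algorithms with uncertainty-quantified predictions. ICML 2024.

# Appendix

## A Deferred Proofs from Section 3

### A.1 Proof of Lemma 3.1

Call it a *truncation* to lower one coordinate $v_t$ and set all later coordinates to zero. A truncation does not increase $V$. Indeed, the variation of $v$ from time $t-1$ onward is at least $|v_t-v_{t-1}|+v_t$, and this expression is nondecreasing in $v_t$.

Let $w_t=\sum_{j\le t}x_j$, and play
$$x_t=\min\Big\{1-w_{t-1},\ \max\Big\{v_t,\ 1-w_{t-1}-\sum_{j>t}d_j\Big\}\Big\}.$$
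By induction, $0\le x_t\le d_t$ and $0\le1-w_t\le\sum_{j>t}d_j$. So $x$ is a schedule. If $x=v$ we are done. Otherwise consider the first $t$ with $x_t\ne v_t$.

If $x_t<v_t$, the workload finishes at time $t$. Then $x$ is a truncation of $v$, and $G(x)\le G(v)$.

If $x_t>v_t$, then $x_j=d_j$ for all $j>t$. Hence $x\ge v$ and $|x-v|=1-|v|$. The bound on unit prices and (1) give $G(x)\le G(v)+H(1-|v|)$. ∎

### A.2 Proof of Theorem 3.2

Scale the costs so that $U=1$, and extend the formula for Cost to all of $\mathcal D$. For prices $z\in\mathcal U$, a real $\mu$ and $\sigma\in[-\beta,\beta]^{T+1}$, put
$$\Lambda(x)=\mathrm{Cost}(x)-\mu(|x|-1),\qquad f_t(h)=(z_t+\sigma_t-\sigma_{t+1}-\mu)h+\lambda h^2.$$
Let $f_t^*=\min_{[0,d_t]}f_t$. Summation by parts gives
$$\Lambda(x)=\mu+\sum_t f_t^*+\sum_{t=1}^T\big[f_t(x_t)-f_t^*\big]+\sum_{t=1}^{T+1}\big[\beta|x_t-x_{t-1}|-\sigma_t(x_t-x_{t-1})\big].$$
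The bracketed terms, which we call *gaps*, are nonnegative.

For $x=\mathrm{OPT}(z)$, the KKT conditions supply $\mu$ and $\sigma$ for which all gaps vanish. We may take $|\mu|\le5$. A value $\mu<-5$ would force $x=0$. A value $\mu>5$ forces $x=d$, and then $\mu=5$ also works. On this range each gap is $O(1)$-Lipschitz in its at most five arguments.

Restrict $x_t$, $\sigma_t$, $\mu$ and $z_t-\ell_t$ to multiples of a mesh $\xi$, within their ranges. Call a grid tuple *admissible* if $1-T\xi\le|x|\le1$ and every gap is at most $C\xi$. Choose the absolute constant $C$ so that rounding these quantities toward zero makes every optimal tuple admissible.

Let $D$ be the maximum of $|x-\hat x|$ over admissible tuples. Rounding shows that $D\ge\mathrm{DUS}-T\xi$.

Conversely, take an admissible tuple. Then $\Lambda(x)\le\min_{\mathcal D}\Lambda+O(T\xi)$. Raising $x$ to a schedule costs $O(T\xi)$, so $x^*=\mathrm{OPT}(z)$ satisfies
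$$\Lambda(x^*)=\mathrm{Cost}(x^*)\le\mathrm{Cost}(x)+O(T\xi)\le\min_{\mathcal D}\Lambda+O(T\xi).$$
Since $\Lambda$ is $2\lambda$-strongly convex, both $x$ and $x^*$ lie within Euclidean distance $O(\sqrt{T\xi/\lambda})$ of its minimizer. Hence $D\le\mathrm{DUS}+O(T\sqrt{\xi/\lambda})$.

Take $\xi=c\lambda\varepsilon^2/T^2$ for a small absolute constant $c$. Then $|D-\mathrm{DUS}|\le\varepsilon/2$, and we output $\min\{2,D+\varepsilon/2\}$.

For each grid value of $\mu$, the maximization is a longest-path problem in a layered graph with states $(t,x_t,\sigma_{t+1},x_1+\dots+x_t)$. An arc into layer $t$ chooses $z_t$, checks the two gaps with index $t$, and has length $|x_t-\hat x_t|$. The last gap and the total workload are checked at the end. The graph has size $\mathrm{poly}(T,1/\xi)$. ∎

## B Deferred Proofs from Section 4

### B.1 Proof of Theorem 4.1

Let $p\in\mathcal U$ and $y=\mathrm{OPT}(p)$. If the algorithm plays $\hat x$, apply (2). Otherwise let $X$ and $Y$ be the sets of units occupied by $\hat x$ and $y$. Then
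$$r:=|X\setminus Y|=|Y\setminus X|\le\delta.$$
Let $\psi(\mu)=|Y\cap\{\pi>\mu\}|$, so that $\int_0^\infty\psi(\mu)\,d\mu=S(y)$.

Fix $\mu$. The vector $v^\mu$ occupies $X\cap\{\pi\le\mu\}$, together with extra units outside $X$. The extra units have price at most $\mu$ and measure $\min\{\delta,|\{\pi\le\mu\}\setminus X|\}$.

*Shortfall.* Since $r\le\delta$, the extra units have measure at least $|(Y\setminus X)\cap\{\pi\le\mu\}|$. Thus $|v^\mu|\ge|Y\cap\{\pi\le\mu\}|$, which means
$$1-|v^\mu|\le\psi(\mu).$$

*Purchases.* Split the occupied units into those in $X\cap Y$, those in $X\setminus Y$, and the extra ones. This gives
$$S(v^\mu)\le S(y)+\int_{X\setminus Y}\pi\,\mathbf 1[\pi\le\mu]+\delta\mu.$$

*Switching.* The occupied units outside $Y$ have measure at most $2\delta$. An unoccupied unit of $Y$ either lies outside $X$ or has price above $\mu$. So $|v^\mu-y|\le3\delta+\psi(\mu)$, and (1) gives
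$$V(v^\mu)\le V(y)+6\beta\delta+2\beta\psi(\mu).$$

Combining the three bounds,
$$\Phi(v^\mu)\le L+G(y)+\Delta\psi(\mu)+\delta\mu+\int_{X\setminus Y}\pi\,\mathbf 1[\pi\le\mu]+6\beta\delta.$$

Now average over $\mu\in[0,M]$. The mean of $\Delta\psi(\mu)$ is at most $sG(y)$, and the mean of $\mu$ is $M/2$. The mean of $\pi\mathbf 1[\pi\le\mu]$ is $\pi(1-\pi/M)^+\le M/4$. By convexity of $\Phi$,
$$\Phi(v)\le L+(1+s)G(y)+L\Big(\frac{3\delta\Gamma}{4s}+6\delta B\Big).$$
By the choice of $s$, the last parenthesis equals $s$. So $\Phi(v)\le(1+s)\mathrm{Cost}(y)$, and Lemma 3.1 finishes the proof. ∎

### B.2 Proof of Theorem 4.2

Let $R=\delta$ in Mode I and $R=1$ in Mode II. Call the elements of $\{\delta,R\}$ *levels*. We prove $\eta$-consistency and the following bound, for every level $r$, every input and every schedule $y$ with $|y-\hat x|\le2r$:
$$\mathrm{Cost}(x)\le\big(\eta+5r\Gamma/\eta+14RB\big)\,\mathrm{Cost}(y).\tag{4}$$
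This suffices, because the robustness in Mode I follows from the fact that every schedule costs at most $L+\Delta$.

If $\eta<5$, play $\hat x$ and use (2). Otherwise set
$$s=(\eta-1)/4\ge1,\qquad M=\Delta/s,\qquad \mu_r=sL/r.$$
If $\delta=0$, the level $r=0$ buys no insurance and the claims about it are trivial.

**A lattice inequality.** Let $\hat G$ denote $G$ under the prices $\hat p$. Separable functions and total variation are submodular, so
$$\hat G(e\vee w)+\hat G(e\wedge w)\le\hat G(e)+\hat G(w).$$
Suppose $e$ minimizes $\hat G-\mu|\cdot|$ over a set that contains $e\vee w$. Then $\mu|(w-e)^+|\le\hat G(e\vee w)-\hat G(e)$, and therefore
$$\hat G(e\wedge w)+\mu|(w-e)^+|\le\hat G(w).\tag{5}$$

**Precomputation.** Let $\hat c$ minimize $\hat G-M|\cdot|$ over $\mathcal D$.

For each level $r$, set $e^0=\hat x$. For $t=1,\dots,T$, let $e^t$ minimize $\hat G-\mu_r|\cdot|$ over
$$\{e\in\mathcal D:\ e\ge e^{t-1},\ e_j=\hat x_j\text{ for }j>t\}.$$
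Let $t^*$ be the first $t$ with $|e^t-\hat x|\ge r$. Let $\hat x+\hat a^r$ be the point of the segment $[e^{t^*-1},e^{t^*}]$ with $|\hat a^r|=r$. If there is no such $t$, set $\hat a^r=e^T-\hat x$.

The objective is convex and does not increase along $e^0,e^1,\dots$. Hence
$$\hat G(\hat x+\hat a^r)\le\hat G(\hat x)+sL.\tag{6}$$

**Online rule.** Let $\tau$ be the length of the longest prefix on which $p=\hat p$. At time $t$ the algorithm knows whether $t\le\tau$.

For $t\le\tau$, put $c_t=\hat c_t$ and $a^r_t=\hat a^r_t$. For $t>\tau$, put
$$c_t=c_t^M,\qquad a_t^r=\min\Big\{(c_t^{\mu_r}-\hat x_t)^+,\ r-\sum_{j<t}a_j^r\Big\}.$$
Let $k=\hat x\wedge c$ and $a=a^\delta\vee a^R$. Apply Lemma 3.1 to $v=k+a\in\mathcal D$.

**Consistency.** Let $p=\hat p$. By (5),
$$G(k)+M(1-|k|)\le G(\hat x).$$
By (6) and submodularity, $e=\hat x+a$ satisfies $G(e)\le2G(\hat x)+2sL$. Since $v=k+e-\hat x\le e$,
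$$G(v)\le S(e)+V(e)+V(k)+V(\hat x)\le4G(\hat x)+2sL.$$
Using $H/M\le s$ and $\eta=1+4s\ge4+s$, we get
$$\Phi(v)\le(1+2s)L+(4+s)G(\hat x)\le\eta\,\mathrm{Cost}(\hat x).$$

**Proof of (4).** Let $y'$ agree with $y$ up to time $\tau$ and vanish afterward. Truncation does not increase $V$, so $\hat G(y')\le S(y')+V(y)$. For every $\mu$ and $t>\tau$ we also have
$$\mu(y_t-c_t^\mu)^+\le q_ty_t+\lambda y_t^2.$$
Apply (5) to $\hat c$ and $y'$, and add these inequalities with $\mu=M$. This yields
$$\psi:=|(y-c)^+|\le G(y)/M.$$

We next claim that $|a^r|\ge|(y-\hat x)^+|-G(y)/\mu_r$. This is immediate if $|a^r|=r$. Otherwise $t^*$ is undefined or exceeds $\tau$, so $\hat x+\hat a^r\ge e^\tau$. Also the budget never binds, so $\hat x_t+a_t^r\ge c_t^{\mu_r}$ for $t>\tau$. The preceding argument, with $e^\tau$ in place of $\hat c$, gives $\mu_r|(y-\hat x-a^r)^+|\le G(y)$. The claim follows.

Since $|k|\ge|\hat x\wedge y|-\psi$, the claim implies
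$$1-|v|\le\psi+G(y)/\mu_r.$$

Every unit occupied by $c$ has price at most $M+2\beta$. For $t\le\tau$ this holds because otherwise lowering $\hat c_t$ would improve its objective. Hence $S(k)\le S(y)+r(M+2\beta)$.

For each level $r'$ we have
$$S(\hat x+a^{r'})-S(\hat x)\le2sL+2\beta r'.$$
Indeed, the slots up to $\tau$ contribute at most $sL+2\beta r'$ by (6) and (1). The later slots contribute at most $\mu_{r'}r'=sL$.

There are at most two levels, and unit prices are nondecreasing in height. Since $k\le\hat x$, it follows that
$$S(v)\le S(y)+rM+4sL+6\beta R.$$
Finally, $|v-y|\le|a|+|k-y|\le4R+\psi$. By (1), $V(v)\le V(y)+8\beta R+2\beta\psi$. Altogether,
$$\begin{aligned}
\Phi(v)&\le L+G(y)+rM+4sL+14\beta R+\Delta\psi+HG(y)/\mu_r\\
&\le\big(1+4s+r\Gamma/s+14RB\big)\big(L+G(y)\big).
\end{aligned}$$
As $1+4s=\eta$ and $1/s\le5/\eta$, this proves (4). ∎

## C Deferred Proofs from Section 5

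### C.1 Proof of Theorem 5.1

Throughout, $o(1)$ refers to $n\to\infty$ with all other parameters fixed. The bounds on $\theta$ in parts 1 and 2 are trivial when $\delta=0$.

**Part 1.** Let $(r,\rho)$ be $(\delta,\theta)$ or $(1,\zeta)$, and let $Q=rW$. We show that $Q\le4\eta(\rho-1)$. We may assume $Q>2(\rho-1)$. Fix $m\in(2(\rho-1),Q]$.

Use three consecutive blocks of $n$ slots. Their total capacities are $1-r$, $r$ and $r$, spread evenly within each block. Their forecast prices are $L$, $L+mL/r$ and $U$.

For $\rho=\theta$, let every interval be $[L,U]$. The total capacity is $1+\delta$, so any two schedules are within distance $2\delta$. For $\rho=\zeta$, let $\mathcal U=\{\hat p\}$. In both cases $\mathrm{DUS}\le2\delta$.

Present the forecast prices in the first two blocks, and let $b$ be the fraction of the second block that the algorithm fills. If the third block has price $L$, the optimum is $L+o(1)$. So $1+bm\le\rho+o(1)$, which forces $b\le1/2$ for large $n$.

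If the third block has price $U$, the input is $\hat p$. Consistency then gives
$$1+\frac{m+Q}{2}\le1+bm+(1-b)Q\le\eta(1+m)+o(1).$$
Let $n\to\infty$ and then $m\downarrow2(\rho-1)$. Since $\eta\le\rho$,
$$Q\le2(\eta-1)+(4\eta-2)(\rho-1)\le4\eta(\rho-1).$$

**Two gadgets.** Let $\gamma=(U-L)/\sqrt n$. Each gadget below is flanked by slots of capacity zero.

A *zone* has $(n+1)n^n$ slots of capacity 1, with prices in $[L+\gamma,U]$. The adversary offers runs of price $L+\gamma$. If the algorithm buys more than $n^{j-n-1}$ in the $j$-th slot of a run, call that slot a *peak*. After a peak, the adversary offers price $U$ once and starts a new run. After a run of $n$ slots with no peak, it offers $U$ for the rest of the zone.

Each peak holds more than $n^{-n}$, so there are fewer than $n^n$ peaks. A run of $n$ slots with no peak therefore occurs.

Let $w_P$, $w_U$ and $w_0$ be the amounts bought in peaks, at price $U$, and in the other slots of the zone. Let $w$ be their sum. The slots preceding a peak in its run hold at most $2/n$ times the amount in the peak. The last run holds at most $2/n$. Thus $w_0\le4/n$.

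No two peaks are adjacent. A slot of price $U$ borders at most two peaks, and any other slot borders at most one. So the switching cost is at least
$$\frac\beta2\sum_{t\text{ peak}}(2x_t-x_{t-1}-x_{t+1})\ge\beta\Big(w_P-w_U-\frac{w_0}{2}\Big).$$
Adding $S(x)\ge(U-L)w_U\ge2\beta w_U$ gives
$$\mathrm{Cost}(x)\ge L+\beta(w-6/n).\tag{7}$$

A *core* has $n$ slots of price $L$ and equal capacity, with total capacity at most 1. In an instance made of a core and a zone, every optimal schedule fills the core once $n$ is large.

To see this, suppose the core has unused capacity $\varphi>0$. Its largest coordinate is within $\varphi/n$ of the rate limit. Filling the core thus adds at most $(2\beta+2\lambda)\varphi/n$ to $G$. Scaling down the work in the zone by a total of $\varphi$ saves at least $\gamma\varphi$, which is more.

**Part 2.** Use a core of capacity $1-\delta$ followed by a zone. The intervals are $\{L\}$ on the core and $[L+\gamma,U]$ on the zone. All optimal schedules fill the core, so $\mathrm{DUS}\le2\delta$.

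The optimum is $L+o(1)$, since the remaining work can be spread over the last run. The algorithm has $w\ge\delta$, so (7) gives $\theta\ge1+\delta B$. A zone alone, with a one-point box, gives $\zeta\ge1+B$ in the same way.

**Part 3.** Use a zone followed by a core of capacity 1, with the same intervals as in part 2. Then $\mathrm{DUS}=0$.

If $w\ge1/2$, keep the core at price $L$. By (7), $\theta\ge1+B/2-o(1)$.

If $w<1/2$, leave the box and give the core price $U$. The algorithm pays at least $L+(U-L)/2$, while the optimum is $L+o(1)$. So $\zeta\ge1+W/2-o(1)$.

One of the two cases occurs for infinitely many $n$. ∎

### C.2 Proof of Corollary 5.2

Write $\theta^\star=\theta^\star(\delta)$. A $\theta$-UQ-robust algorithm is $\theta$-consistent. So Theorem 5.1 and $\Gamma\le5W$ give
$$\delta\Gamma\le20\,\theta^\star(\theta^\star-1),\qquad \delta B\le\theta^\star-1.$$
If $\theta^\star\le1.1$, then $\delta\Gamma\le22(\theta^\star-1)$. Otherwise $\theta^\star\le11(\theta^\star-1)$, and
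$$\sqrt{3\delta\Gamma/4}+6\delta B\le(\sqrt{165}+6)(\theta^\star-1)\le22(\theta^\star-1).$$
The $\Theta$ formula follows because $2B\le W\le\Gamma\le5W$.

For an attainable triple, part 1 of Theorem 5.1 gives $5\delta\Gamma/\eta\le100(\theta-1)$ and $5\Gamma/\eta\le100(\zeta-1)$.

If $\theta-1\ge B/2$, use Mode II. With part 2, its excess ratios are at most $129(\theta-1)$ and $115(\zeta-1)$.

Otherwise use Mode I. By parts 2 and 3, its excess ratios are at most $115(\theta-1)$ and $\Gamma\le10(\zeta-1)$. ∎

### C.3 Proof of Theorem 5.3

**Upper bound.** Let $s=\sqrt{7\delta W/10}$ and $M=(U-L)/s$. Let $\nu\ge0$ be the least number such that the slots with $u_t-L>\nu$ carry at most $\delta$ of the advice. Let $A$ be the set of advice units whose realized price is at most $\nu$. Membership in $A$ can be decided online.

For a threshold $\mu$, define $v^\mu$ by two rules.

- Buy every unit of $A$ with price at most $\mu$.
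- Buy the other units with price at most $\mu$, in order of time and then height, until these *budgeted* purchases total $\delta$.

Average over $\mu\in[0,M]$ and apply Lemma 3.1. Fix $p\in\mathcal U$, and define $y,X,Y,r,\psi$ as in Appendix B.1.

*Step 1: shortfall.* We claim that $|Y\setminus A|\le\delta$. If $Y$ contains a unit priced above $\nu$, optimality gives $A\subseteq Y$. Then $|Y\setminus A|=|X\setminus A|\le\delta$ by the choice of $\nu$. Otherwise $Y\setminus A=Y\setminus X$, which has measure $r\le\delta$.

As in Appendix B.1, with $A$ in place of $X$, it follows that $1-|v^\mu|\le\psi(\mu)$.

*Step 2: few units outside the advice can be cheap.* Let $Z=\{t:\hat x_t=0,\ \ell_t-L<\nu\}$. We claim that $\sum_{t\in Z}d_t\le\delta$.

If $Z\ne\emptyset$, then $\nu>0$. By minimality of $\nu$, the slots with $u_t-L\ge\nu$ carry more than $\delta$ of the advice. Consider the input equal to $\ell_t$ on $Z$ and to $u_t$ elsewhere. Its optimum either fills $Z$ or avoids every unit priced at least $\nu$. The second option drops more than $\delta$ of the advice, contradicting $\mathrm{DUS}\le2\delta$. So the optimum fills $Z$, and $\mathrm{DUS}\le2\delta$ gives the claim.

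The advice fills at most one slot $j$ partially. Let $E$ consist of all units in the slots of $Z$ and, if $j$ exists, the units of slot $j$ with height in $[\hat x_j,\hat x_j+\delta)$. Then:

- $E\cap X=\emptyset$ and $|E|\le2\delta$;
- for $\mu<\nu$, every budgeted purchase lies in $E$;
- every unit of $Y\setminus(X\cup E)$ has price at least $\nu$.

*Step 3: purchases.* Put $b=\min\{1,\nu/M\}$. We split the mean of $S(v^\mu)$ into three parts.

Purchases in $A$ contribute at most
$$\int_{X\cap Y}\pi+rM\max_{0\le h\le b}h(1-h).$$

Budgeted purchases with $\mu\ge bM$ contribute at most $\delta M(1-b^2)/2$.

For $\mu<bM$, a unit of $E$ contributes at most $\pi(bM-\pi)^+/M\le\min\{\pi,Mb^2/4\}$. Units of $Y\setminus(X\cup E)$ have price at least $\nu\ge Mb^2/4$. This third part is therefore at most
$$\int_{E\cap Y}\pi+|E\setminus Y|\frac{Mb^2}{4}\ \le\ \int_{Y\setminus X}\pi+(|E|-r)\frac{Mb^2}{4}.$$

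Add the three parts and use $|E|\le2\delta$. The mean of $S(v^\mu)$ is at most
$$S(y)+\frac{\delta M}{2}+rM\max_{0\le h\le b}\Big(h(1-h)-\frac{b^2}{4}\Big)\ \le\ S(y)+\frac{7}{10}\delta M,$$
because $h-5h^2/4\le1/5$. Here $7\delta M/10=sL$. By Step 1, the mean shortfall penalty is at most $sS(y)$. The cost is thus at most $(1+s)(L+S(y))$.

**Lower bound.** Let $\theta$ be attainable at $\delta$. Measure work in multiples of $\delta$, and rescale prices to $\delta(p_t-L)/L\in[0,Q]$, where $Q=\delta W$. In these units, $\mathrm{Cost}/L$ is 1 plus the sum of price times amount.

Put $K=Q/\theta$ and $\omega=(\theta-1)/Q$. For large $n$, let $\gamma=K/n$ and $m_i=K(1-0.6(i-1)/n)$. Use the following slots, in this order.

| Slot | Capacity | Interval | Point forecast | Base input |
|---|---|---|---|---|
| core | $1/\delta-2$ | $\{0\}$ | $0$ | $0$ |
| $i=1,\dots,n$ | $1$ | $[m_i,Q]$ | $Q$ | $m_i$ |
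| $n+1$ | $1$ | $[\gamma,0.4K]$ | $\gamma$ | $0.4K$ |
| $n+2$ | $1$ | $[0.2K,Q]$ | $Q$ | $0.2K$ |
| $n+3$ | $2$ | $[\gamma,Q]$ | $2\gamma$ | $\gamma$ |

*The score.* The advice fills the core, slot $n+1$ and half of slot $n+3$. Any optimum $y$ for an input in the box fills the core and places an amount 2 elsewhere.

Let $g$ be the amount that $y$ places in slots $1,\dots,n$ and $n+2$. If $y$ uses one of slots $1,\dots,n$, it fills slot $n+1$, because $m_i>0.4K$. Otherwise only slot $n+2$ contributes to $g$. In both cases $g\le1$.

Since $g+y_{n+3}\le2$, the amount by which $y$ exceeds the advice is $g+(y_{n+3}-1)^+\le1$. Hence $\mathrm{DUS}\le2\delta$.

*Forced purchases.* Let $w_i$ be the amount the algorithm buys in slots $1,\dots,i$ on the base input.

After slot $i\le n$, the adversary may set slot $n+1$ to $\gamma$ and all other remaining slots to $Q$. Then $1+Q(1-w_i)\le\theta(1+m_i+\gamma)$. So, uniformly in $i$,
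$$w_i\ge1-m_i/K-\omega-o(1).$$

After slot $n+1$ or slot $n+2$, the adversary may set all remaining prices to $Q$. This gives
$$1+Q(2-w_{n+1})\le\theta(1+0.4K+m_n),\qquad 1+Q(2-w_{n+2})\le\theta(1+0.6K).$$
Therefore $w_{n+1}\ge1.2-\omega-o(1)$ and $w_{n+2}\ge1.4-\omega$.

*The base input.* The algorithm's spending is the integral over $h\ge0$ of the amount it buys at prices above $h$. By the bounds above, this is at least
$$K\Big(\int_{0.4}^1(1-h)\,dh+0.2\cdot1.2+0.2\cdot1.4-\omega\Big)-o(1)=K(0.7-\omega)-o(1).$$
The optimum on the base input is $1+2\gamma=1+o(1)$. Letting $n\to\infty$ gives
$$\theta\ge1+\frac{0.7Q-(\theta-1)}{\theta},$$
which is $\theta^2\ge1+0.7\,\delta W$. ∎
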